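# Bounding Decidable Refinement Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

The refinement calculus $\lambda_{RF}$ of Borkowski, Vazou and Jhala delegates implication to an oracle, and its metatheory assumes that the oracle meets a contract of eleven axioms. We ask how much a *decidable* oracle can prove under this contract. We add an integer conditional to the calculus and allow any integer arithmetic with a decidable quantifier-free theory.

For queries whose environment contains no $\forall$-type, the answer is exact. A sound decidable oracle that meets the contract proves only what remains true after all refinements inside function types are deleted. In particular, it cannot conclude $0\le f\,0$ from $f:\mathsf{Int}\to\mathsf{Nat}$. For oracles at least as strong as $\beta$-normalization followed by SMT, consistency can replace soundness. We then construct one decidable oracle that attains this bound and meets the contract on the whole calculus, including impredicative polymorphism. Finally, we show that when the environment contains $\forall$-types, no consistent decidable oracle of SMT strength that meets the contract attains the bound.

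## 1 Introduction

A refinement type such as $\mathsf{Nat}=\mathsf{Int}\{\nu:0\le\nu\}$ attaches a predicate to a type, and a type checker reduces its work to implications between predicates. For example, it may ask whether

$$x:\mathsf{Nat}\vdash \mathsf{true}\Rightarrow -1\le x \qquad\text{or}\qquad f:\mathsf{Int}\to\mathsf{Nat}\vdash \mathsf{true}\Rightarrow 0\le f\,0 .$$

Both queries are true. The first uses the refinement of an integer, and the second uses a refinement inside a function type.

Borkowski, Vazou and Jhala [2022] prove type safety for $\lambda_{RF}$, which combines such implications with existential types and polymorphism. They leave implication to an oracle and list the axioms that their proof needs. We call these axioms the *contract*. They leave open whether a solver can meet it. The difficulty is that the contract refers back to the type system: a proved query must stay proved when a variable is replaced by any well-typed value, or a type by any subtype.

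We show that a solver can meet the contract, but that no sound, terminating solver can both meet it and prove the second query above. Call a query *simple* if its environment contains no $\forall$-type. Call it *blindly true* if it is true without the refinements inside function and polymorphic types. Working with an integer conditional and decidable arithmetic (§3), we make three contributions.

**1. Limitation.** If a sound decidable oracle meets the contract, every simple query it proves is blindly true. The same holds for merely consistent oracles that include $\beta$-conversion and SMT reasoning (§4.2, §4.3).

**2. Construction.** We build a sound decidable oracle that meets the contract on all of $\lambda_{RF}$ and proves every blindly true simple query, at every type order (§5). On simple queries it is therefore the *greatest* sound decidable oracle that meets the contract.

**3. Separation.** The restriction to simple queries is needed. We give a blindly true query about Church numerals that no consistent decidable oracle of SMT strength can prove while meeting the contract (§4.4).

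## 2 Overview

**Why one postcondition is too many.** If a type $T$ is inhabited, then $(\exists z{:}T.\,\mathsf{Int})\to\mathsf{Nat}$ is a subtype of $\mathsf{Int}\to\mathsf{Nat}$. An oracle that proves $0\le f\,0$ for the latter type must then prove it for the former. If $T$ is empty, the former type says nothing about $f$, so a sound oracle must refuse. The oracle therefore decides inhabitation.

One might try to escape by requiring only consistency. But given a term of type $\mathsf{Bool}\{\mathsf{false}\}$, any function can be made to satisfy any postcondition: it calls that term and discards the result. Through substitution, an oracle that trusts even one postcondition must then notice every first-order contradiction in its environment.

**What remains to be decided.** Blind truth goes beyond treating lambdas as uninterpreted symbols. For example,

$$G:(\mathsf{Int}\to\mathsf{Bool})\to\mathsf{Int},\ a:\mathsf{Int}\ \vdash\ \mathsf{true}\Rightarrow G(\lambda x.\,x\le a\wedge a\le x)=G(\lambda x.\,x=a)$$

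is blindly true. To give two calls of $G$ different results, a counterexample needs an input that separates their arguments. Evaluating the arguments on that input can create further calls of $G$, which need further inputs. We show that this process can be closed off with a finite lookup table of computably bounded size.

The contract also forces us to handle polymorphic variables, since they may be substituted into simple queries. We interpret them in models where a polymorphic function can inspect its type argument. These models contain lookup tables at every type.

**Scope.** Our bounds concern oracles that themselves meet the contract. A terminating checker that uses postconditions can still be safe, but it must break an axiom. Our oracle decides implication and does not make declarative subtyping decidable (§4.2). We give no complexity bound, and our proofs are not mechanized.

## 3 Language

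### 3.1 Syntax and Typing

We use $\lambda_{RF}$ as defined by Borkowski et al. [2022], except that our environments grow to the right. Its types are

$$t::=b\{\nu:p\}\mid x{:}t\to t\mid\exists x{:}t.\,t\mid\forall\alpha{:}k.\,t,\qquad b::=\mathsf{Int}\mid\mathsf{Bool}\mid\alpha,\qquad k::=B\mid\star .$$

Only type variables of the base kind $B$ may be refined or compared. Erasure $\lfloor t\rfloor$ deletes refinements and existentials, giving a type of the underlying System F calculus $\lambda_F$. A predicate is any Boolean term of $\lambda_F$.

Typing includes subsumption. Variables of base kind receive the extra conjunct $\nu=x$. Applying a function of type $x{:}s\to t$ gives the type $\exists x{:}s.\,t$. Subtyping is structural on function types (S-Func) and polymorphic types (S-Poly), and has three further rules, where $v$ is a value:

$$\frac{\Gamma,\nu{:}b\vdash p\Rightarrow q}{\Gamma\vdash b\{\nu:p\}\preceq b\{\nu:q\}}\ \text{S-Base}\qquad
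\frac{\Gamma\vdash v:s\quad\Gamma\vdash t\preceq t'[v/x]}{\Gamma\vdash t\preceq\exists x{:}s.\,t'}\ \text{S-Witn}\qquad
\frac{\Gamma,x{:}s\vdash t\preceq t'\quad x\notin\mathrm{fv}(t')}{\Gamma\vdash\exists x{:}s.\,t\preceq t'}\ \text{S-Bind}$$

**Primitives.** We have all integer literals, the Boolean operations and comparisons of $\lambda_{RF}$, and a conditional $\mathsf{ite}:\mathsf{Bool}\to\mathsf{Int}\to\mathsf{Int}\to\mathsf{Int}$. We allow finitely many further total first-order operations, such as addition, provided that quantifier-free satisfiability over $\mathbb Z$ stays decidable. Each first-order primitive $c$, including each partial application, has the exact type $\bar x{:}\bar b\to b\{\nu=c\,\bar x\}$.

**Conventions.** All judgments are well formed, and a decision procedure need only halt on well-formed input. We identify $\mathsf{true}\wedge p$ and $p\wedge\mathsf{true}$ with $p$, so that substituting unrefined types preserves unrefined types. To $\beta$-normalize a predicate, we erase its refinements and annotations and treat $\mathsf{let}$ as a redex. Normal forms exist because System F is normalizing.

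### 3.2 Oracles

A *query* is a judgment $\Gamma\vdash p\Rightarrow q$. An *oracle* is a set of queries, which it is said to *prove*. It *meets the contract* (Requirement 2 of Borkowski et al.) if it has the following properties, where typing and subtyping use the oracle itself.

- **Logic.** Implication is reflexive and transitive, and conjunctions can be introduced, projected and repeated.
- **Weakening.** A fresh binding can be inserted anywhere.
- **Narrowing.** A binding $x{:}t$ can be replaced by $x{:}s$ if $s\preceq t$ under the preceding bindings.
- **Substitution.** A variable $x{:}t$ can be replaced throughout by a value of type $t$, and a variable $\alpha{:}k$ by a type of kind $k$, both checked under the preceding bindings.
- **Strengthening.** From $\Gamma,\nu{:}b\{\nu:r\}\vdash p\Rightarrow q$ follows $\Gamma,\nu{:}b\vdash r\wedge p\Rightarrow r\wedge q$.

**Blind truth.** We flatten $\Gamma$ into an unrefined environment $\Gamma^\flat$ and a conjunction $\mathrm{facts}(\Gamma)$. Type variables are kept, and term bindings are treated as follows.

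- $x:b\{\nu:r\}$ contributes $x{:}b$ and the fact $r[x/\nu]$.
- $x:\exists y{:}s.\,t$ is flattened as $y{:}s,\ x{:}t$, with $y$ fresh.
- $x:t$, for a function or polymorphic type $t$, contributes only $x{:}\lfloor t\rfloor$.

A *closing substitution* sends type variables to $\mathsf{Int}$ or $\mathsf{Bool}$, and term variables to closed values of their erased types. (The contract reaches other type instances through Substitution.) A *blind counterexample* to $\Gamma\vdash p\Rightarrow q$ is a closing substitution for $\Gamma^\flat$ under which $\mathrm{facts}(\Gamma)\wedge p\wedge\neg q$ evaluates to $\mathsf{true}$. The query is *blindly true* if it has none.

A query is *simple* if $\forall$ does not occur in $\Gamma$ outside predicates. Its predicates may still be arbitrary polymorphic terms.

**Soundness.** We need truth only for queries in which $\forall$ occurs, outside predicates, only within closed unrefined types. Such a type denotes all its closed values. The other types denote sets of closed values of their erased types, as usual:

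$$\begin{aligned}
[\![b\{\nu:r\}]\!]&=\{c: r[c/\nu]\text{ evaluates to }\mathsf{true}\},\\
[\![\exists x{:}s.\,t]\!]&=\textstyle\bigcup_{u\in[\![s]\!]}[\![t[u/x]]\!],\\
[\![x{:}s\to t]\!]&=\{v: v\,u\text{ evaluates into }[\![t[u/x]]\!]\text{ for all }u\in[\![s]\!]\}.
\end{aligned}$$

Such a query is *false* if some closing substitution respects the denotations of $\Gamma$, satisfies $p$ and falsifies $q$. An oracle is *sound* if it proves no false query of this form. A blindly true query is never false, since the denotations supply witnesses for the existentials.

**Consistency and SMT strength.** An oracle is *consistent* if it does not prove $\varnothing\vdash\mathsf{true}\Rightarrow\mathsf{false}$. It is *SMT-complete* if it proves $\Gamma\vdash p\Rightarrow q$ whenever the $\beta$-normal form of $\mathrm{facts}(\Gamma)\wedge p\to q$ is an instance of a valid quantifier-free formula over the primitives and uninterpreted first-order functions.

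## 4 The Bound

**Theorem 4.1 (Exact Bound).** *There is a decidable, sound, SMT-complete oracle $O^\star$ that meets the contract, such that the following are equivalent for every simple query $Q$.*

1. *$Q$ is blindly true.*
2. *$O^\star$ proves $Q$.*
3. *Some decidable sound oracle that meets the contract proves $Q$.*
4. *Some decidable, consistent, SMT-complete oracle that meets the contract proves $Q$.*

Theorem 5.1 provides $O^\star$ and gives $(1)\Rightarrow(2)$, $(2)\Rightarrow(3)$ and $(2)\Rightarrow(4)$. Theorems 4.3 and 4.4 give $(3)\Rightarrow(1)$ and $(4)\Rightarrow(1)$.

### 4.1 Derived Typing Rules

**Lemma 4.2.** *Let $O$ meet the contract.*

1. *$\Gamma\vdash t\preceq t$, and $\Gamma\vdash x:t$ whenever $x{:}t\in\Gamma$.*
2. *Let $e$ contain no refinements, and let its free variables have unrefined types. Then $e$ has its $\lambda_F$ type in $\lambda_{RF}$, provided that $e$ contains no primitives or $O$ is SMT-complete.*

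*Suppose also that $O$ is SMT-complete.*

3. *Let $k:\bar x{:}\bar b\to b\{\nu:r\}$ and $e_i:b_i\{\nu=a_i\}$, where $r$ and the $a_i$ have first-order normal forms. Then $k\,\bar e:b\{\nu:r[\bar a/\bar x]\}$. In particular, a term $e$ built from first-order primitives and integer or Boolean variables has type $b\{\nu=e\}$.*
4. *If $\Gamma$ contains $w:\mathsf{Bool}\{\mathsf{false}\}$, then $\Gamma\vdash s\preceq t$ for all types $s,t$ without $\forall$ or type variables that have the same erasure.*

*Proof.* (1) By induction on $t$, both $t$ and its strengthening by $\nu=x$ are subtypes of $t$. Base types use Logic. For an existential, apply S-Bind and then S-Witn with the new variable as witness.

(2) Use induction on $e$. The existential created by an application is vacuous, so S-Bind and (1) remove it. Primitives lose their refinements by subsumption.

(3) By S-Func and SMT-completeness, $k$ also has the type with domains $b_i\{\nu=a_i\}$ and result $b\{\nu:r[\bar a/\bar x]\}$. Apply it, removing each vacuous existential as in (2).

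(4) The oracle proves every implication in every extension of $\Gamma$. So every such type has a value, by induction on the type: use a literal, a $\lambda$-abstraction, or S-Witn. Now use induction on the sizes of $s$ and $t$, ignoring predicates. Remove existentials from $s$ by S-Bind, remove those from $t$ by S-Witn, and then apply S-Base or S-Func. ∎

### 4.2 Sound Oracles

**Theorem 4.3.** *If a sound oracle meets the contract and proves a simple query that is not blindly true, then it is undecidable.*

*Proof.* Inhabitation of closed types in pure System F is undecidable [Löb 1976]. Let $T$ be such a type.

If $T$ is inhabited, a normal inhabitant is a value, and it has type $T$ in $\lambda_{RF}$ by Lemma 4.2(2). If $T$ is uninhabited, it has no closed inhabitant in $\lambda_F$ either. Indeed, replacing $\mathsf{Int}$ and $\mathsf{Bool}$ by $\forall\alpha.\alpha\to\alpha$, and the primitives by constant functions, would give a pure inhabitant.

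Define the guarded version $t^T$ of a type by

$$b\{\nu:r\}^T=b\{\nu:r\},\qquad(\exists y{:}s.\,t)^T=\exists y{:}s^T.\,t^T,\qquad(x{:}s\to t)^T=x{:}(\exists z{:}T.\,s)\to t .$$

Guarding preserves erasures. Let $Q$ be the given query, let $\theta$ be a blind counterexample to it, and let $Q^T$ result from guarding every binding of $Q$.

Suppose $T$ is inhabited. Then $t^T\preceq t$ by induction on $t$. The function case needs $s\preceq\exists z{:}T.\,s$, which holds by S-Witn. The existential case uses S-Bind and then S-Witn with witness $y$. By Narrowing, the oracle proves $Q^T$.

Suppose $T$ is uninhabited. Then every guarded function type has an empty domain, so it denotes all closed values of its erased type. Hence $\theta$ respects the guarded environment, and $Q^T$ is false.

Thus the oracle proves $Q^T$ exactly when $T$ is inhabited. ∎

Similarly, $\varnothing\vdash\mathsf{Int}\preceq\exists z{:}T.\,\mathsf{Int}$ holds exactly when $T$ is inhabited. So declarative subtyping is undecidable for every oracle that meets the contract.

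### 4.3 Consistent Oracles

The next argument uses no denotations and introduces no polymorphic types.

**Theorem 4.4.** *If a consistent SMT-complete oracle meets the contract and proves a simple query that is not blindly true, then it is undecidable.*

*Proof.* No decidable set of first-order sentences contains every unsatisfiable sentence and no finitely satisfiable one [Trakhtenbrot 1953; see Börger et al. 1997]. By axiomatizing equality and Skolemizing, this remains true for equality-free sentences $\forall\bar x.\,\varphi$ with $\varphi$ quantifier-free.

Given such a sentence, let $\Delta$ bind each of its symbols as an unrefined first-order variable over $\mathsf{Int}$. Let it also bind

$$\hat g:\bar x{:}\mathsf{Int}\to\mathsf{Int}\{\nu=g\,\bar x\}\ \text{ for each function symbol }g,\qquad h:\bar x{:}\mathsf{Int}\to\mathsf{Bool}\{\varphi\}.$$

We show that the oracle proves $\Delta\vdash\mathsf{true}\Rightarrow\mathsf{false}$ if the sentence is unsatisfiable, and does not if it has a finite model.

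*The sentence has a finite model.* Take the domain to be $\{0,\dots,m\}$, and extend the symbols to $\mathbb Z$ by treating every other integer as $0$. Since $\varphi$ is equality-free, it now holds of all integers.

Each symbol is defined by a closed value built from comparisons and $\mathsf{ite}$. By Lemma 4.2(3), the value for $g$ also has the type required of $\hat g$. By SMT-completeness, $\lambda\bar x.\,\mathsf{true}$ has the type required of $h$. If the oracle proved the query, Substitution would make it inconsistent.

*The sentence is unsatisfiable.* By Herbrand's theorem, some ground instances $\varphi(\bar a_1),\dots,\varphi(\bar a_n)$ are propositionally contradictory. Let $\hat a$ be $a$ with each $g$ replaced by $\hat g$. Lemma 4.2(3) gives $\hat a:\mathsf{Int}\{\nu=a\}$, and hence $h\,\hat{\bar a}_i:\mathsf{Bool}\{\varphi(\bar a_i)\}$. So, in $\Delta$ and all its extensions,

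$$\mathit{absurd}\ =\ \mathsf{let}\ z_1=h\,\hat{\bar a}_1\ \mathsf{in}\ \cdots\ \mathsf{let}\ z_n=h\,\hat{\bar a}_n\ \mathsf{in}\ \mathsf{true}\ :\ \mathsf{Bool}\{\mathsf{false}\}.$$

Let $\Gamma\vdash p\Rightarrow q$ be the given query and $\theta$ its blind counterexample. By Substitution, we may assume that $\Gamma$ has no type variables. We may also assume that the functions in $\theta$ are $\lambda$-abstractions without refinements. Let $\theta'$ agree with $\theta$ on integers and Booleans, and put

$$\theta'(f)=\lambda x.\ \mathsf{let}\ w=\mathit{absurd}\ \mathsf{in}\ \theta(f)\,x$$

for each function variable $f$ of $\Gamma^\flat$. Then $\theta'(f)$ $\beta$-reduces to $\theta(f)$.

We claim that $\Delta\vdash\theta'(x):t\theta'$ for each binding $x{:}t$ met while flattening $\Gamma$. We use induction on $t$.

- If $t=b\{\nu:r\}$, then $r\theta'$ normalizes to a first-order formula in $\nu$ that holds of the literal $\theta(x)$. SMT-completeness and S-Base apply.
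- If $t=\exists y{:}s.\,t'$, use the induction hypothesis for $y{:}s$ and $x{:}t'$, and then S-Witn with witness $\theta'(y)$.
- If $t$ is a function type, the application $\theta(f)\,x$ is checked under $w:\mathsf{Bool}\{\mathsf{false}\}$. Lemma 4.2(2) and (4) give it the required type.

Weaken the given query by putting $\Delta$ in front, and substitute for the variables of $\Gamma$ in order. The oracle then proves $\Delta\vdash p\theta'\Rightarrow q\theta'$. By SMT-completeness it proves $\mathsf{true}\Rightarrow p\theta'$ and $q\theta'\Rightarrow\mathsf{false}$. Transitivity gives $\Delta\vdash\mathsf{true}\Rightarrow\mathsf{false}$. ∎

### 4.4 Polymorphic Environments

Let $N=\forall\alpha{:}\star.\,(\alpha\to\alpha)\to\alpha\to\alpha$. Take the usual terms $\mathsf{zero}$ and $\mathsf{pred}=\lambda n.\Lambda\alpha.\cdots$, and let $\mathsf{succ}=\lambda n.\Lambda\alpha.\lambda f.\lambda x.\,f\,(n[\alpha]\,f\,x)$. Let $Z$ be the query

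$$g:N\to\mathsf{Bool},\ n:N\ \vdash\ g\,\mathsf{zero}\wedge g\,(\mathsf{succ}\,(\mathsf{pred}\,n))\Rightarrow g\,n .$$

**Theorem 4.5.** *$Z$ is blindly true, but every consistent SMT-complete oracle that meets the contract and proves $Z$ is undecidable.*

*Proof.* Primitives return only integers and Booleans, so every closed value of type $N$ is $\beta\eta$-equal to a numeral. Hence $Z$ is blindly true.

Given a Turing machine, Church-encode its configurations as a type $S$, with initial configuration $s_0$ and transition function $\mathsf{step}$. Let $\mathsf{status}:S\to\forall\alpha.\,\alpha\to\alpha\to\alpha\to\alpha$ select its first, second or third argument according as the configuration accepts, rejects or continues. Put

$$\Phi=\lambda n.\ n[S\to\mathsf{Bool}]\ \big(\lambda r.\lambda s.\ \mathsf{status}\,s\,[\mathsf{Bool}]\ \mathsf{false}\ \mathsf{true}\ (r\,(\mathsf{step}\,s))\big)\ (\lambda s.\,\mathsf{true})\ s_0 ,$$

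and consider the query $n_0:N\vdash\mathsf{true}\Rightarrow\Phi\,n_0$.

If the machine accepts, $\Phi$ sends some numeral to $\mathsf{false}$. By Substitution, a consistent oracle cannot prove the query.

Suppose the machine rejects after $m$ steps. Define the values $g_i=\lambda k.\,\Phi(\mathsf{succ}^i k)$ and $n_{i+1}=\Lambda\alpha.\,\mathsf{pred}\,n_i\,[\alpha]$, which are well typed by Lemma 4.2(2). Up to $\beta$,

$$g_i\,\mathsf{zero}=\mathsf{true},\qquad g_i(\mathsf{succ}(\mathsf{pred}\,n_i))=g_{i+1}\,n_{i+1},\qquad g_{m+1}\,n_{m+1}=\mathsf{true}.$$

Weaken $Z$ by $n_0$ and substitute $g_i$ and $n_i$. With SMT-completeness, this gives $g_{i+1}n_{i+1}\Rightarrow g_in_i$. Chaining these implications proves the query.

The oracle thus separates accepting machines from rejecting ones, which no decidable set does. ∎

## 5 The Oracle

**Theorem 5.1 (Oracle).** *There is a decidable SMT-complete oracle $O^\star$ that meets the contract and the requirement on primitives (Requirement 1 of Borkowski et al.). It proves only blindly true queries, and it proves every blindly true simple query.*

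We define $O^\star$ by a class of models (§5.1), check the contract (§5.2), and decide validity using finite tables (§5.3, §5.4).

### 5.1 Models

We start from the partial equivalence relation (PER) model of System F [Girard 1972; Longo and Moggi 1991]. We give it products, all total computable first-order operations, and a base type $\mathsf{Code}$ of finite nested lists of integers and names. We write $n\cdot z$ for appending $z$ to the list $n$. We use four standard facts:

- The model validates $\beta\eta$.
- Its base types are standard.
- Each type has countably many elements.
- Functions, pairs and polymorphic elements are determined by their applications, projections and instances.

A *dictionary* for a type $A$ consists of a code $\mathrm{tag}$ and maps $\mathrm{obs}:A\to\mathsf{Code}$ and $\mathrm{gen}:\mathsf{Code}\to A$. We interpret a $\star$-kinded type abstraction as also taking a dictionary, and its application to $\sigma$ as also passing the dictionary of $\sigma$. We interpret a $B$-kinded abstraction as the pair of its instances at $\mathsf{Int}$ and $\mathsf{Bool}$, and its application as a projection.

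The dictionaries depend on a *scheme* $\pi$. This consists of finite sets of names $\Sigma$ and $\Theta$ and a total computable map $\mathrm{out}:\mathsf{Code}\to\mathbb Z$. Each $o\in\Theta$ serves as a type, interpreted as $\mathsf{Int}$ but with tag $o$. A type variable uses the dictionary passed with it. The tag of any other type is its de Bruijn syntax tree, with the tags of its free variables plugged in. Finally,

$$\begin{array}{ll}
\mathrm{obs}_b(a)=a & \mathrm{gen}_b(n)=\mathrm{out}(n)\\
\mathrm{obs}_{\sigma\to\tau}(a)=[\,\mathrm{obs}_\tau(a\,(\mathrm{gen}_\sigma[c]))\,]_{c\in\Sigma} & \mathrm{gen}_{\sigma\to\tau}(n)=\lambda a.\ \mathrm{gen}_\tau(n\cdot\mathrm{obs}_\sigma(a))\\
\mathrm{obs}_{\forall\alpha:k.\tau}(a)=[\,\mathrm{obs}_{\tau[o/\alpha]}(a[o])\,]_{o} & \mathrm{gen}_{\forall\alpha:k.\tau}(n)=\Lambda\alpha{:}k.\ \mathrm{gen}_\tau(n\cdot\mathrm{tag}_\alpha).
\end{array}$$

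In the first line, $b$ is $\mathsf{Int}$, $\mathsf{Bool}$ or a member of $\Theta$. Booleans are coded as $0$ and $1$, and a nonzero integer is read as true. In the last line, $o$ ranges over $\Theta$ if $k=\star$, and over $\mathsf{Int},\mathsf{Bool}$ if $k=B$.

By induction on $\tau$, the dictionary of $\tau[\sigma/\alpha]$ equals that of $\tau$ with the dictionary of $\sigma$ passed for $\alpha$. So this interpretation $M_\pi$ commutes with substitution and validates $\beta\eta$ and primitive reduction. In particular, a closed Boolean term evaluates to its denotation. A predicate's meaning does not depend on its typing derivation, because its normal form has only one.

**Definition.** $O^\star$ proves $\Gamma\vdash p\Rightarrow q$ if $\mathrm{facts}(\Gamma)\wedge p\wedge\neg q$ is false in every $M_\pi$ under every assignment to $\Gamma^\flat$. An assignment sends $B$-kinded variables to $\mathsf{Int}$ or $\mathsf{Bool}$, $\star$-kinded variables to PERs with dictionaries, and term variables to elements.

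This oracle is SMT-complete. It proves only blindly true queries, since a blind counterexample denotes a satisfying assignment.

### 5.2 The Contract

Fix a model and an assignment. Define a set $H_t$ of elements of type $\lfloor t\rfloor$ as follows.

- $H_{b\{\nu:r\}}$ contains the elements that satisfy $r$.
- $H_{\exists y:s.\,t}$ is the union of the sets $H_t$ over $y\in H_s$.
- For function and polymorphic types, $H_t$ contains everything.

An assignment *satisfies* $\Gamma$ if $x\in H_t$ for each $x{:}t\in\Gamma$. Equivalently, it extends to $\Gamma^\flat$ so that $\mathrm{facts}(\Gamma)$ holds.

**Lemma 5.2.** *Let typing use $O^\star$, and take an assignment that satisfies $\Gamma$. If $\Gamma\vdash v:t$ for a value $v$, then $v$ denotes a member of $H_t$. If $\Gamma\vdash s\preceq t$, then $H_s\subseteq H_t$.*

*Proof.* Use mutual induction on derivations. Literals satisfy their exact types, and a variable satisfies both its declared type and $\nu=x$. Other primitives and abstractions receive types whose $H$ contains everything, and the same observation handles S-Func and S-Poly.

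Subsumption composes the two claims. S-Base holds by the definition of $O^\star$. For S-Bind, extend the assignment by the witness. For S-Witn, the first claim shows that $v$ denotes a witness. ∎

Logic, Weakening and Strengthening follow directly from the definition of $O^\star$. Narrowing and value Substitution follow from the two claims of the lemma.

For type Substitution, take an assignment that satisfies the substituted environment, and send $\alpha$ to the meaning of $\lfloor t_\alpha\rfloor$. Then $H_{t[t_\alpha/\alpha]}\subseteq H_t$, by induction on $t$. In the case $t=\alpha\{\nu:r\}$, either $\alpha$ has kind $B$ and substitution keeps $r$ as a conjunct, or it has kind $\star$ and $r$ is trivial. So the original environment is satisfied, as required.

**Primitives.** Requirement 1 asks that primitive types be well formed, that literals satisfy their refinements, and that primitive reduction preserve types. The first two conditions are immediate.

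Applying a primitive to a literal yields a literal, a primitive, or an abstraction over a first-order term. Each has an exact type by Lemma 4.2(3), and S-Func and S-Base convert it to the required type. Instantiating a comparison at $t_\alpha$ yields the monomorphic comparison. Here S-Func applies, because $t_\alpha\preceq\lfloor t_\alpha\rfloor$ by S-Bind and S-Base.

### 5.3 Finite Tables

Fix a set $X$ of *tests* and a set $V$ of *values* with $0\in V$. We define trees and cells by recursion, where "depth $r$" means depth at most $r$.

- A *tree* of depth $0$ is a value.
- A *cell* of depth $r\ge1$ is a family $u=(u_x)_{x\in X}$ of trees of depth $r-1$.
- A *tree* of depth $r\ge 1$ is a $V$-branching decision tree whose inner nodes query cells of depth $r$ and whose leaves are values.

A tree or cell has *width* $k$ if every tree in it, hereditarily, has height at most $k$. We consider only finite widths.

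Given an assignment $G$ of values to cells, write $E[G]$ for the leaf reached in the tree $E$. The *profile* of a cell $u$ is the map $x\mapsto u_x[G]$. We call $G$ a *valuation* if cells with equal profiles have equal values. Every $F:V^X\to V$ induces a valuation, by giving each cell the value of $F$ on its profile. We write $E[F]$ for the resulting leaf.

A *table* is a finite list of entries $(\rho,b)$, where $\rho$ is a finite partial map from $X$ to $V$ and $b\in V$. It sends a profile to the $b$ of the first entry whose $\rho$ the profile extends, or to $0$ if there is none. Its size counts its entries and the pairs in them.

**Theorem 5.3 (Finite Tables).** *There is a computable function $L$, independent of $X$ and $V$, with the following property. For every tree $E$ of depth $d$ and width $k$, and every $F:V^X\to V$, some table $J$ of size at most $L(d,k)$ has $E[J]=E[F]$.*

The proof is in Appendix A.

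### 5.4 Decidability and Exactness

Consider each choice of $\mathsf{Int}$ or $\mathsf{Bool}$ for the $B$-kinded variables of a query in turn. Let $P$ be the $\beta$-normal, $\eta$-long form of $\mathrm{facts}(\Gamma)\wedge p\wedge\neg q$.

A *signature* is a set of opaque types and typed constants that includes the remaining variables of $\Gamma^\flat$. The *atoms* are the opaque types, $\mathsf{Int}$ and $\mathsf{Bool}$. A *ground term* is a closed long normal term of atomic type over the signature. It is built by primitives from *calls* $h\,\bar a$, where $h$ is a constant and $\bar a$ lists its type and term arguments.

A *probe* for a type $\sigma$ is a list of arguments that takes $\sigma$ to an atom. It supplies constants for term arguments, opaque types for $\star$-kinded arguments, and $\mathsf{Int}$ or $\mathsf{Bool}$ for $B$-kinded ones. For a long normal term $a:\sigma$ and a probe $\bar c$, let $a@\bar c$ be the ground term obtained by substituting $\bar c$ for the leading binders of $a$.

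We now turn ground terms into trees. The tests are a symbol $\mathsf{head}$ and the pairs $(i,\bar c)$. The values are the integers and the *labels*, where the label of a call consists of its head and its type arguments. The cell of a call $h\,\bar a$ has these components:

- At $\mathsf{head}$, it has the label of the call.
- At $(i,\bar c)$, it has the tree of $a_i@\bar c$ if $a_i$ is a term and $\bar c$ is a probe for its type, and $0$ otherwise.

The tree of a ground term queries its outermost calls and applies the primitives to the answers. It reads a label as $0$, and a nonzero answer to a Boolean call as $1$. The depth and width of the tree of $P$ are bounded by the size of $P$.

**Lemma 5.4.** *$P$ is satisfiable in some $M_\pi$ if and only if $P[J]=1$ for some signature and table $J$, whose size can be bounded computably from $P$. If the query is simple and these conditions hold, it has a blind counterexample.*

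*Proof.* Suppose $P$ holds in $M_\pi$. Choose a signature that names every PER with a dictionary, and every element of every closed type. Inject the elements of each opaque type into $\mathbb Z$, so that every ground term has an integer value.

Two calls with the same profile have the same head and type arguments, and their term arguments agree on all probes. By extensionality, these arguments are equal, and so the calls have equal values. The values therefore come from some $F$ with $P[F]=1$. Theorem 5.3 gives the table.

Conversely, suppose $P[J]=1$. Let $\Sigma$ and $\Theta$ be the constants and opaque types mentioned in $\Gamma^\flat$ or $J$, and interpret each constant $h:\sigma$ as $\mathrm{gen}_\sigma[h]$. A call $h\,\bar a$ then denotes $\mathrm{out}[h,z_1,\dots,z_n]$, where $z_i$ is the tag or the observation of $a_i$.

This list contains the label of the call. It also contains the denotation of $a_i@\bar c$ for every probe $\bar c$ over $\Sigma$ and $\Theta$. Let $\mathrm{out}$ apply $J$ to these data, reading a label as $0$ and returning $0$ on malformed lists. By induction on size, every ground term $e$ over $\Sigma$ and $\Theta$ denotes $e[J]$. Hence $P$ holds.

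Finally, suppose the query is simple. Then all calls in $P$ have heads and arguments of $\forall$-free type. Replace the opaque types by $\mathsf{Int}$. For each $h\in\Sigma$ of $\forall$-free type, define a closed value that applies its arguments to the probes in $J$ and selects the result with $\mathsf{ite}$. Probes consist of constants of smaller types, so this recursion is well founded. The same induction on size shows that $P$ evaluates to $\mathsf{true}$ under these values. ∎

*Proof of Theorem 5.1.* Only decidability remains. By Lemma 5.4, it suffices to search the tables of a known size.

Every cell reachable from $P$ is an instance of a subterm of $P$, with bound variables replaced by atoms and constants. A test that probes no such cell always yields $0$, and a label of no such cell never occurs. Constraints that mention these can be resolved in advance, and output labels can be replaced by $0$.

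Up to renaming the new constants and opaque types, only finitely many shapes of table remain, and they can be listed effectively. Within a shape, only the integers are unknown. Unfolding $P[J]=1$ gives a quantifier-free formula in those integers, whose satisfiability is decidable by assumption. ∎

## 6 Related Work

**Axiomatic and semantic implication.** Borkowski et al. [2022] take the axiomatic treatment of implication from Lehmann and Tanter [2016], and existential types from Knowles and Flanagan [2009]. The 2024 version of their paper also interprets implication denotationally. Bovel et al. [2026] define implication semantically for a calculus modelling Scala, and Ferrarini et al. [2027] give a PER model of refinements with impredicative polymorphism. These results establish soundness without giving a decidable oracle that meets the contract. Dropping function bindings from SMT queries goes back at least to Liquid Types [Rondon et al. 2008]. Theorem 4.1 shows that, on simple queries, the contract forces this choice.

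**Decidable higher-order reasoning.** Brown and Smolka [2010] decide three fragments of simple type theory: $\lambda$-free formulas, pure disequations and Bernays–Schönfinkel–Ramsey formulas. Scherer [2017] decides equivalence for simply typed terms with sums and the empty type. Our oracle must combine abstractions with arithmetic and impredicative polymorphism. Separating two calls by probing their arguments follows Ackermann's reduction and the extensionality rule of Brown and Smolka. Our dictionaries adapt dictionary passing [Wadler and Blott 1989] and intensional type analysis [Harper and Morrisett 1995].

**Proof techniques.** Theorems 4.4 and 4.5 are essential undecidability results in the sense of Tarski et al. [1953], and $Z$ is a form of Robinson's predecessor axiom. The appendix uses amalgamation in the style of generic expansions [Chatzidakis and Pillay 1998]. Lemma A.2 is a Beth-style definability statement, related to the conversion of certificates into decision trees [Blum and Impagliazzo 1987].

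## 7 Conclusions & Future Work

With an integer conditional and decidable arithmetic, the contract of $\lambda_{RF}$ can be met by a decision procedure. On simple queries there is a greatest sound one, and it proves exactly the blindly true implications. Two questions remain.

**1. Weaker contracts.** A checker that uses postconditions must give up an axiom or give up termination. It would be useful to know whether a weaker contract still yields preservation for such a checker.

**2. Polymorphic environments.** Theorem 4.5 rules out one consequence of parametricity. We do not know which others a decidable oracle can prove, even for a variable of type $\forall\alpha.\,\alpha\to\alpha$.

## References

- M. Blum and R. Impagliazzo. Generic oracles and oracle classes. FOCS 1987.
- E. Börger, E. Grädel and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
- M. Borkowski, N. Vazou and R. Jhala. Mechanizing refinement types. arXiv:2207.05617, 2022. Revised version in POPL 2024.
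- M. Bovel, V. Kunčak and M. Odersky. First-class refinement types for Scala. OOPSLA 2026. arXiv:2605.08369.
- C. E. Brown and G. Smolka. Analytic tableaux for simple type theory and its first-order fragment. *LMCS* 6(2), 2010.
- C. C. Chang and H. J. Keisler. *Model Theory*, 3rd edition. North-Holland, 1990.
- Z. Chatzidakis and A. Pillay. Generic structures and simple theories. *APAL* 95, 1998.
- A. Ferrarini, N. Vazou and G. A. Kavvos. CIRT: Calculus of inductive refinement types. POPL 2027. arXiv:2611.20867.
- J.-Y. Girard. *Interprétation fonctionnelle et élimination des coupures de l'arithmétique d'ordre supérieur*. Thesis, 1972.
- R. Harper and G. Morrisett. Compiling polymorphism using intensional type analysis. POPL 1995.
- K. Knowles and C. Flanagan. Compositional reasoning and decidable checking for dependent contract types. PLPV 2009.
- N. Lehmann and É. Tanter. Formalizing simple refinement types in Coq. CoqPL 2016.
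- M. H. Löb. Embedding first order predicate logic in fragments of intuitionistic logic. *JSL* 41, 1976.
- G. Longo and E. Moggi. Constructive natural deduction and its "ω-set" interpretation. *MSCS* 1, 1991.
- P. Rondon, M. Kawaguchi and R. Jhala. Liquid types. PLDI 2008.
- G. Scherer. Deciding equivalence with sums and the empty type. POPL 2017.
- A. Tarski, A. Mostowski and R. M. Robinson. *Undecidable Theories*. North-Holland, 1953.
- B. A. Trakhtenbrot. On recursive separability. *Doklady AN SSSR* 88, 1953.
- P. Wadler and S. Blott. How to make ad-hoc polymorphism less ad hoc. POPL 1989.

## A Proof of the Finite Table Theorem

The table will recognize cells in order of decreasing depth. We show that a cell either can be rewritten to a smaller depth, or has a profile that can be changed at many tests independently. With $N$ such tests we obtain $2^N$ patterns. Only polynomially many shallower cells matter, so some pattern distinguishes the cell from all of them.

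Besides compactness, we use two classical results [Chang and Keisler 1990].

- *Frayne's theorem.* Every elementary extension of a structure embeds elementarily, over that structure, into an ultrapower of it.
- *The Erdős–Rado theorem.* For each $m$ there is a cardinal $\lambda$ such that every colouring of the $m$-subsets of $\lambda$ with countably many colours has an infinite homogeneous set.

### A.1 States and Amalgamation

Let $\mathfrak S$ be the structure consisting of all tests, values, trees and cells, with a symbol for every relation and function on them. In this appendix, a *model* is an elementary extension of $\mathfrak S$, and all inclusions and embeddings are elementary. The trees and cells of a model are those of standard depth and width.

An *$r$-state* on a model $\mathfrak A$ is a map $G$ from its depth-$r$ cells to its values that extends to a valuation of the depth-$r$ cells of some larger model. We write $G|s$ for its restriction to depth $s$. A *morphism* $j:G\to H$ is an embedding with $H\circ j=j\circ G$.

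Since widths are finite, being a valuation is expressed by first-order axioms. By compactness, a partial assignment extends to a state if all its finite parts do. In particular, unions of chains of states are states.

For an $(r-1)$-state $G$ and cells $u,v$ of depth $r$, write $u\approx_Gv$ if they have the same profile under every state extending $G$. By compactness, a finite part of $G$ then already forces this equality. Morphisms preserve $\approx$, and every $r$-state extending $G$ is constant on the classes of $\approx_G$.

**Proposition A.1.** *The following hold for every $r$.*

$(L_r)$ *Let $r\ge1$, let $G$ be an $r$-state on $\mathfrak A$, and let $H$ be an $(r-1)$-state on $\mathfrak B\supseteq\mathfrak A$ extending $G|(r-1)$. Then some $r$-state on $\mathfrak B$ extends both.*

$(A_r)$ *Let $G_0\subseteq G_1$ be $r$-states on $\mathfrak A_0\subseteq\mathfrak A_1$, and fix an ultrapower operation $*$ with $\mathfrak A_1\subseteq\mathfrak A_0^*$. To each $r$-state $H\supseteq G_0$ on a model $\mathfrak B$, one can assign an $r$-state $H^*$ on $\mathfrak B^*$ extending $H$ and $G_1$, so that:*

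- *$H^*|s$ depends only on $\mathfrak B$ and $H|s$;*
- *every morphism $j:H\to K$ fixing $\mathfrak A_0$ induces a morphism $j^*:H^*\to K^*$.*

Since $\mathfrak B\cap\mathfrak A_0^*=\mathfrak A_0$, statement $(A_r)$ amalgamates any two extensions of a state so that their models meet only in the base. The induction on $r$ uses the following lemma.

**Lemma A.2 (Definability).** *Let $s\le n$, and assume $(A_s)$ and $(L_{s+1}),\dots,(L_n)$. Let $G$ be an $n$-state on $\mathfrak A\supseteq\mathfrak A_0$, and let $\chi\in\mathfrak A$ be a cell of depth $n+1$.*

*Suppose that $j\chi$ under $H$ and $j'\chi$ under $H'$ have the same profile whenever $j:G\to H$ and $j':G\to H'$ fix $\mathfrak A_0$, the $n$-states $H,H'$ are on one model, and $H|s=H'|s$. Then $\chi\approx_Gz$ for some cell $z\in\mathfrak A_0$ of depth $s+1$.*

*Proof.* In a model containing $\mathfrak A_0$, let $x$ be a test and $C$ a finite assignment to depth-$s$ cells. An *outcome* of $(x,C)$ is a value $(j\chi)_x[H]$, where $H\supseteq C$ is an $n$-state on a larger model and $j:G\to H$ fixes $\mathfrak A_0$. A tree $E$ of depth $s$ *solves* $(x,C)$ if each such outcome equals $E[H]$.

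This says that a certain first-order theory is inconsistent. By compactness, $(x,C,E)$ then satisfies a formula over $\mathfrak A_0$ all of whose instances are solutions. Hence being unsolved is expressed by a set of formulas over $\mathfrak A_0$. This has two consequences.

- Fix a depth-$s$ cell $u$, and suppose $(x,C\cup\{u\mapsto b\})$ is solved for every $b$ in every larger model. Finitely many formulas then cover all $b$, so the solutions have bounded width. Since $\mathfrak S$ contains all trees, the model contains a tree that queries $u$ and continues with a solution. So $(x,C)$ is solved.
- Likewise, suppose $(x,\varnothing)$ is solved for every $x$ in every model containing $\mathfrak A_0$. Then $\mathfrak A_0$ contains a cell $z$ such that $z_x$ always solves $(x,\varnothing)$. This is the cell we want.

Suppose, then, that some $(x,\varnothing)$ is unsolved. By the first consequence and compactness, we can assign values to cells one at a time, in growing models, while keeping every finite part unsolved. A chain of such steps gives a model $\mathfrak B$ and a total assignment $R$ to its depth-$s$ cells with this property.

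By compactness, there is an outcome $b=(j\chi)_x[H]$ with $H\supseteq R$. The constant tree $b$ solves no finite part of $R$. So there is also an outcome $b'=(j'\chi)_x[H']\ne b$ with $H'\supseteq R$.

Amalgamate $H|s$ and $H'|s$ over $R$ by $(A_s)$. The images of $b$ and $b'$ stay distinct, because the two models meet only in $\mathfrak B$. Now lift $H$ and $H'$ separately along the amalgam, using $(L_{s+1}),\dots,(L_n)$. The two resulting states contradict the hypothesis. ∎

*Proof of Proposition A.1.* For $r=0$ there are no cells. Let $r\ge1$, and assume the proposition below $r$. We first show that extensions create no new identities. Here all states have depth $r-1$, and cells have depth $r$ unless stated otherwise.

**(a)** *If $G\subseteq H$, the cells $u,v$ lie in the model of $G$, and $u\approx_Hv$, then $u\approx_Gv$.*

Otherwise, amalgamate $H$ with an extension of $G$ that separates $u$ and $v$.

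**(b)** *If $G\subseteq H$, the cell $u$ lies in the model $\mathfrak A$ of $G$, and $u\approx_Hv$ with $v$ of depth $r-1$, then $u\approx_Gz$ for some $z\in\mathfrak A$ of depth $r-1$.*

Use $(A_{r-1})$ for $G\subseteq H$. Let $K,K'\supseteq G$ be states on one model that agree at depth $r-2$. Under both $K^*$ and $K'^*$, the cell $u$ has the profile of $v$. That profile depends only on depth $r-2$, where $K^*$ and $K'^*$ agree. So Lemma A.2 applies with base $\mathfrak A$ and $s=r-2$.

**(c)** *In the setting of $(A_{r-1})$, let $G_0\subseteq H\subseteq K$, with $H,K$ on $\mathfrak B\subseteq\mathfrak C$. If $\chi\in\mathfrak C$, $\psi\in\mathfrak B^*$ and $\chi\approx_{K^*}\psi$, then $\chi\approx_Kz$ for some $z\in\mathfrak B$.*

Let $j,j':K\to K'$ fix $\mathfrak B$. Then $j^*$ and $j'^*$ fix $\psi$, so $j\chi\approx\psi\approx j'\chi$ under $K'^*$. So Lemma A.2 applies with base $\mathfrak B$ and $s=r-1$.

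*Lifting.* Let $G$ be any assignment to the depth-$r$ cells of $\mathfrak A$ that extends an $(r-1)$-state and is constant on its $\approx$-classes. Let $H$ extend that $(r-1)$-state. Give a depth-$r$ cell $\psi$ of the model of $H$ the value

- $H(v)$, if $\psi\approx_Hv$ for some $v$ of depth $r-1$;
- $G(u)$, if $\psi\approx_Hu$ for some $u\in\mathfrak A$;
- $0$, otherwise.

By (a) and (b), these cases are consistent. The result extends $G$ and $H$ and is constant on $\approx_H$-classes.

By a chain of extensions, we can choose $H$ so that all inequivalent cells have different profiles. For that $H$ the result is a valuation. Hence *every* assignment $G$ of the stated form is an $r$-state. For an arbitrary $H$, the result again has the stated form, so it is an $r$-state. This proves $(L_r)$.

*Amalgamating.* Given an $r$-state $H$ on $\mathfrak B$, form $\hat H=(H|(r-1))^*$ by $(A_{r-1})$, and let $\approx$ refer to $\hat H$. Give a depth-$r$ cell $\psi\in\mathfrak B^*$ the value

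- $\hat H(v)$, if $\psi\approx v$ for some $v$ of depth $r-1$;
- $H(\chi)$, if $\psi\approx\chi$ for some $\chi\in\mathfrak B$;
- $G_1(u)$, if $\psi\approx u$ for some $u\in\mathfrak A_1$;
- $0$, otherwise.

Consistency follows as for lifting, except between the second and third cases. If both apply, (c) over $\mathfrak A_0$ gives $z\in\mathfrak A_0$ with $\chi\approx z\approx u$. Then (a) gives $H(\chi)=G_0(z)=G_1(u)$. The result is constant on classes, so it is an $r$-state $H^*$. By construction, $H^*|s$ depends only on $\mathfrak B$ and $H|s$.

The construction respects isomorphisms, so it remains to check inclusions $H\subseteq K$. By (a), (b) and (c), a cell of $\mathfrak B^*$ falls under the same cases for $K^*$ as for $H^*$. It therefore receives the same value. ∎

### A.2 Building the Table

Let $E$ have depth $d$, and let $G$ be the $d$-state on $\mathfrak S$ induced by $F$. We extend $G$ repeatedly, keeping its name. By Proposition A.1, an extension made at a lower depth lifts to depth $d$.

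The *level* of a cell is its least depth. Between cells of level at most $r$, equivalence will mean $\approx_{G|(r-1)}$. A cell of level $r$ is *reducible* if it is equivalent to a cell of depth $r-1$. By (a) and (b), extending $G$ changes neither equivalence nor reducibility.

Put $m=2^d$, and take $\lambda$ from the Erdős–Rado theorem. We build a set $K$ of cells, starting with those that $E$ queries under $G$. For $r=d,\dots,1$, stage $r$ treats the members of $K$ of level $r$ in four steps.

1. For each reducible $u$, choose a cell $z_u$ of depth $r-1$ and a finite part $C_u$ of $G|(r-1)$ that forces $u$ and $z_u$ to have equal profiles. Add $z_u$ and the cells of $C_u$.
2. For each pair of inequivalent irreducible cells $u,v$, extend $G$ so that some test $x=x_{uv}$ separates their profiles. Add the cells that $u_x$ and $v_x$ query under $G$.
3. For each irreducible $v$ and each test $w$ chosen in step 4 of an earlier stage, add the cells that $v_w$ queries under $G$.
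4. If $r\ge2$, let $G_0$ on $\mathfrak A_0$ be the current state. For each irreducible $u$, Lemma A.2 gives a test $w$ and two extensions $G^0,G^1$ of $G_0|(r-1)$ to one model, such that
$$G^0|(r-2)=G^1|(r-2)\qquad\text{and}\qquad u_w[G^0]\ne u_w[G^1].$$
Lift $G^0$ to a $d$-state extending $G_0$. For each $\alpha<\lambda$, amalgamate a new copy of it into $G$ over $G_0$, using $(A_d)$. Call the copied test $w_{u\alpha}$. The *block* $(u,\alpha)$ consists of the copies of the cells that $u_w$ queries under $G^0$ or $G^1$. Add these cells.

Stage $r$ adds only cells of depth $r-1$.

**Independent choices.** A cell of a stage-$r$ block is *moving* if $G^0$ and $G^1$ disagree on it. Such a cell has level $r-1$, is irreducible, and is equivalent to no depth-$(r-1)$ cell of $\mathfrak A_0$. By (c), it is also equivalent to no cell in another block of that stage.

Consequently, the initial cells and those added in steps 1–3 never move, and a cell of a block can move only in that block. Indeed, moving cells of earlier stages have too high a level, and those of later stages are new.

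Let $I$ choose $0$ or $1$ for each block. Define $G_I$ on $K$ by giving each moving cell its value under the chosen $G^i$, and every other cell its value under $G$. Equivalent cells of the same level in $K$ have equal values under $G_I$. Moreover, the value of $u$ at the test $w_{u\alpha}$ depends only on $I(u,\alpha)$, and it differs for the two choices.

**Counting.** For finite $A\subseteq\lambda$, let $K(A)$ be the finite set obtained by rerunning the construction with the same choices, but only with indices $\alpha\in A$. Each added cell is due to at most two cells already present and one index. Hence each member of $K(A)$ lies in $K(A')$ for some $A'\subseteq A$ with $|A'|\le m$.

Colour each $m$-subset $A'$ of $\lambda$ by $|K(A')|$, and take an infinite homogeneous set, of colour $c$. Any subset $A$ of it with $N\ge m$ elements has $|K(A)|\le cN^m$. Fix such an $A$ with $cN^m<2^N$.

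Let $u\in K(A)$ be irreducible of level at least $2$. The choices $I(u,\alpha)$ for $\alpha\in A$ give $u$ exactly $2^N$ patterns on the tests $w_{u\alpha}$. Choose them so that its pattern differs from the pattern, under $G$, of every irreducible $v\in K(A)$ of smaller level. Each $v$ excludes at most one pattern, so this is possible. The choices for different $u$ do not interact.

**The table.** For each irreducible $u\in K(A)$, let $\rho_u$ be its profile under $G_I$, restricted to the tests $x_{uv}$ with $v\in K(A)$ and $w_{u\alpha}$ with $\alpha\in A$. Let $J$ list the entries $(\rho_u,G_I(u))$ in order of decreasing level.

We claim that $J$ gives each $v\in K(A)$ the value $G_I(v)$. We use induction on the level of $v$.

- Suppose $v$ is reducible. By induction, the valuation induced by $J$ satisfies $C_v$ and gives $z_v$ the value $G(z_v)=G(v)$. So it gives $v$ that value too.
- Suppose $v$ is irreducible. By induction, its profile extends $\rho_v$. It matches no entry of higher level, by step 3 and the choice of $I$. It matches no inequivalent entry of its own level, by step 2. So the first entry it matches has the value $G_I(v)$.

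The initial cells do not move, so $E[J]=E[F]$ in the final model. The existence of a table of this size with this result is a first-order statement with parameters in $\mathfrak S$. It therefore holds in $\mathfrak S$.

### A.3 Computing the Bound

Fix $d$ and $k$. Consider a finite first-order language with sorts for tests, values, cells of each depth up to $d$, and trees of each depth up to $d$ and height up to $k$. Give it the value $0$, operations to inspect cells and trees, a constant $E$, and an assignment $G$. One sentence says that $G$ is a valuation.

In any structure satisfying this sentence, the elements describe actual trees and cells, and $G$ is induced by some $F$. Let $\sigma_\ell$ be the first-order sentence saying that some table of size at most $\ell$ gives $E$ the value $E[G]$. By §A.2, every such structure satisfies some $\sigma_\ell$. By compactness, a single $\ell$ works for all of them. By Gödel's completeness theorem, we can find such an $\ell$ by enumerating proofs, and we take it as $L(d,k)$. ∎
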